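\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defin}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{\bf Exact stochastic constraints force convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Neyman-Pearson classification and in chance constrained programming, a decision learned from data should satisfy a population constraint exactly, with high probability, and be nearly optimal in its class. Rigollet and Tong showed that convexity is sufficient for this. We prove a converse. Consider any set of decisions, any bounded loss, and any statistical model that is closed under mixtures. Strictly feasible programs with $k$ stochastic constraints can be solved exactly if and only if they can be solved with a small violation and none of them has a duality gap. If one has a gap, then in the worst case every procedure either violates a constraint by order $n^{-1/2}$ or has an excess risk that does not vanish. We deduce the complete list of losses and sets of weights for which the guarantee of Rigollet and Tong is attainable. For linear constraints, the criterion is that the decision set contains all faces of dimension at most $k$ of its convex hull. We also show that exact control of the type~I error in a nondegenerate class of VC dimension $d$ costs a type~II error of order $1/d$, at every sample size.
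\end{abstract}

\textbf{keywords}: Neyman-Pearson paradigm, stochastic constraint, convexity, strong duality, lower bounds, chance constrained optimization.

\section{Introduction}

Many learning problems come with a hard requirement. In Neyman-Pearson (NP) classification, the probability of a false alarm may not exceed a given level. In chance constrained programming, the same is asked of the probability that a design fails. Such a constraint involves a distribution that is known only through a sample. One would like a decision that, with high probability, satisfies the true constraint and is almost as good as the best decision that does. We call a procedure with these two properties \emph{exact}.

\citet{RT} obtained an exact procedure for convex combinations of classifiers under a convex loss. They observed that their bound on the type~II error rests on convexity, and left open how far it extends beyond that case. This paper determines when exact procedures exist.

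Our main result, Theorem~\ref{TH:char}, applies whenever the objective and the constraints are risks from a common model that is closed under mixtures. It says that exactness is possible only if randomizing among decisions never helps, or equivalently, only if Lagrangian strong duality holds throughout the model. The decisions need not have any linear or topological structure. The convexity is a consequence of the statistical requirement. The theorem leads to explicit criteria for weighted votes, for general classes of scores, and for linear stochastic programs. For the indicator loss, a separate argument rules out every nondegenerate VC class.

Section~\ref{SEC:setup} introduces the setting. Section~\ref{SEC:exact} reviews earlier work, treats VC classes and defines a measure of nonconvexity. Section~\ref{SEC:main} states the main theorems, and Section~\ref{SEC:CCP} applies them to chance constrained optimization. The proofs are in the Appendix.

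We write $\one$ for a vector of ones and $|\cdot|$ for the Euclidean norm. Results of \citet{RT} are numbered as in the arXiv version.

\section{Learning under stochastic constraints}\label{SEC:setup}

\subsection{Risks, programs and procedures}

A \emph{problem} consists of a nonempty set $\cH$ of decisions, a loss $\ell:\cH\times\cZ\to[0,1]$ that is measurable in its second argument, and a nonempty convex set $\cP$ of probability distributions on $\cZ$. Other bounded losses are covered by rescaling. The set $\cP$ may contain all distributions, or for instance only those with a density in a H\"older ball. The risk of $h$ under $P$ is $R_P(h)=\int\ell(h,z)\,dP(z)$. A \emph{mixture} is a finitely supported probability measure $\pi$ on $\cH$. For a function $f$ on $\cH$ we write $f(\pi)=\int f\,d\pi$.

A \emph{program} with $k$ constraints is given by $P_0,\dots,P_k\in\cP$ and levels $\alpha\in\R^k$. With $R_i=R_{P_i}$, its value is
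\[
\gamma(\alpha)=\inf\{R_0(h)\,:\,h\in\cH,\ R_i(h)\le\alpha_i \text{ for } 1\le i\le k\}.
\]
The program has \emph{slack} $\nu>0$ if some $h\in\cH$ satisfies $R_i(h)\le\alpha_i-\nu$ for all $i\ge1$. This is Slater's condition, and it corresponds to Assumption~1 of \citet{RT}. A decision $h$ is a \emph{$(\tau,\eps)$-solution} if
\[
R_i(h)\le\alpha_i+\tau\quad(1\le i\le k)\qquad\text{and}\qquad R_0(h)\le\gamma(\alpha)+\eps .
\]

A \emph{procedure} receives the levels and independent i.i.d.\ samples of size $n$ from $P_0,\dots,P_k$, and returns some $\hat h\in\cH$. It may be randomized, and its computing time is not restricted. We assume throughout that the risks of $\hat h$ and the suprema of empirical processes are measurable.

\begin{defin}\label{DEF:solv}
A problem is \emph{$k$-solvable with tolerance} if for all $\nu,\tau,\eps,\delta>0$ there are a sample size $n$ and a procedure that returns a $(\tau,\eps)$-solution with probability at least $1-\delta$, for every program with $k$ constraints and slack $\nu$. It is \emph{exactly $k$-solvable} if the same holds with $\tau=0$. It is \emph{learnable} if this holds for $k=0$.
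\end{defin}

Solvability with tolerance is a familiar property. Let $\hat R_i$ be the empirical risks and consider the event
\begin{equation}\label{EQ:unif}
\max_{0\le i\le k}\ \sup_{h\in\cH}|\hat R_i(h)-R_i(h)|\le r .
\end{equation}
On this event, minimizing $\hat R_0$ to within $r$ subject to $\hat R_i\le\alpha_i+r$ gives a $(2r,3r)$-solution. So every problem that obeys a uniform law of large numbers, uniformly over $\cP$, is solvable with tolerance.

\subsection{The Neyman-Pearson paradigm}\label{sub:NP}

Let $P^-$ and $P^+$ be the distributions of a covariate $X\in\cX$ in the two classes, and let $\varphi:[-1,1]\to\R$ be nondecreasing. The $\varphi$-type~I and $\varphi$-type~II errors of $h:\cX\to[-1,1]$ are
\[
R^-_\varphi(h)=\int\varphi(h)\,dP^-\qquad\text{and}\qquad R^+_\varphi(h)=\int\varphi(-h)\,dP^+ .
\]
When $\varphi$ is the indicator of $[0,1]$, these are the two error probabilities. Given base classifiers $h_1,\dots,h_M:\cX\to[-1,1]$, write $\mathsf h_\lambda=\sum_j\lambda_jh_j$. Let $\Lambda$ be a nonempty closed subset of the simplex $\{\lambda\in\R^M:\lambda_j\ge0,\ \sum_j\lambda_j=1\}$. The NP problem over $\Lambda$ is
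\begin{equation}\label{EQ:NP}
\inf\{R^+_\varphi(\mathsf h_\lambda)\,:\,\lambda\in\Lambda,\ R^-_\varphi(\mathsf h_\lambda)\le\alpha\}.
\end{equation}
\citet{RT} take $\varphi$ convex and Lipschitz and $\Lambda$ equal to the whole simplex. Other natural choices are the ramp and sigmoid losses, which are closer to the indicator, and sets of sparse weights.

\section{Exact constraints and convexity}\label{SEC:exact}

\subsection{Earlier results and new input}

The theory of NP classification over a VC class began with guarantees that allow a tolerance \citep{CHHS,SN}. \citet{KK} classify the minimax rates for such classes. Their procedures keep the level exactly when $P^-$ is known, and use a tolerance when it is sampled. General constrained learning is also formulated with a tolerance \citep{CR}. There, small duality gaps are obtained from rich classes \citep{CPCR} or from randomized classifiers \citep{CJS}, and they serve to justify algorithms.

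Exact control of the level is available by other means. \citet{Tong} obtains it for plug-in classifiers under regularity conditions on the densities. \citet{TFL} and \citet{Thomas} certify the constraint on held-out data, without a distribution-free guarantee of optimality in the class. \citet{Huang} studies the tension between consistency and control of the constraint for linear classifiers. To our knowledge, no necessary and sufficient condition for exactness has been given.

\citet{CHHS} doubted that the type~II error over a VC class can be controlled in a distribution-free way once the empirical constraint is tightened. Proposition~3.1 of \citet{RT} supports this with one class, and with classifiers that satisfy a tightened constraint. Our first result proves it for all nondegenerate classes and all procedures, even when the distributions have densities. Here a classifier is identified with the set $A$ on which it predicts the positive class, so that its errors are $P^-(A)$ and $1-P^+(A)$.

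\begin{theorem}\label{TH:VC}
Let $\alpha\in(0,1/2]$, let $\mu$ be a probability measure on $\cX$, and let $\cH$ be a class of measurable sets with VC dimension $d<\infty$. Assume that some $A^*,B\in\cH$ satisfy $\mu(A^*\setminus B)>0$ and $\mu(A^*\cup B)<1$. Then there is a pair $(P^-,P^+)$ with bounded $\mu$-densities for which the following hold.
\begin{itemize}
\item[(i)] $P^-(B)=0$, and some set in $\cH$ has type~I error $\alpha$ and type~II error $0$.
\item[(ii)] Let $n\ge1$. Suppose that a procedure $\hat A\in\cH$ has type~I error at most $\alpha$ with probability at least $1-\delta$, under every pair with bounded $\mu$-densities. Then, under $(P^-,P^+)$, with probability at least $1-\delta$,
\[
1-P^+(\hat A)>\frac1{4(d+1)} .
\]
\end{itemize}
If $\cH$ consists of the unions of at most $m$ intervals of $\R$, so that $d=2m$, and $P^-$ has no atoms, then an exact level and an excess type~II error of $4/d+o(1)$ are attainable uniformly, with probability tending to one.
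\end{theorem}

The last statement shows that the order $1/d$ cannot be improved in general.

The main question is what happens for other losses and classes. The closest precedent for our answer concerns unconstrained regression, where \citet{LBW} relate fast rates under the squared loss to convexity of the class. Under an exact constraint, a lack of convexity destroys uniform consistency itself.

Our proof borrows the device of merging two functions at a time from the proofs of minimax theorems by connectedness \citep{Komiya,Konig}. It is also classical that continuity of sublevel sets is tied to the absence of spurious local minima \citep{ZA}. The new step is quantitative and uses no topology on $\cH$. We show that when a merge fails, it produces two strictly feasible programs that cannot be distinguished from data and have no common solution.

\subsection{The convexity defect and the tightened program}

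\begin{defin}
The \emph{convexity defect of order $k$} of a problem is
\[
\Gamma_k=\sup_{P_0,\dots,P_k\in\cP}\ \sup_{\pi}\ \inf_{h\in\cH}\ \max_{0\le i\le k}\{R_{P_i}(h)-R_{P_i}(\pi)\},
\]
where $\pi$ ranges over all mixtures.
\end{defin}

We have $0\le\Gamma_1\le\Gamma_2\le\dots\le1$. The equality $\Gamma_k=0$ means that a single decision can match any mixture on any $k+1$ risks, to arbitrary accuracy. By Jensen's inequality, it holds for all $k$ if $\cH$ is convex and $\ell$ is convex in $h$.

The procedure of \citet{RT} makes sense for any problem. Let $\tilde h$ minimize $\hat R_0$ to within $r$ subject to $\hat R_i\le\alpha_i-r$ for $i\ge1$. On the event~\eqref{EQ:unif}, every decision that is feasible at levels $\alpha-2r\one$ satisfies these empirical constraints. Provided that such a decision exists, we get
\begin{equation}\label{EQ:tight}
R_i(\tilde h)\le\alpha_i\quad(1\le i\le k)\qquad\text{and}\qquad R_0(\tilde h)\le\gamma(\alpha-2r\one)+3r .
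\end{equation}

\section{Performance Bounds}\label{SEC:main}

\subsection{Upper bound}

Let $\bar\gamma(\alpha)\le\gamma(\alpha)$ be the value of a program when mixtures are allowed. The following proposition is a simple extension of Proposition~4.1 of \citet{RT}.

\begin{prop}\label{PROP:upper}
If a program with $k$ constraints has slack $\nu$, and $t\ge0$ satisfies $\Gamma_k+t<\nu$, then
\[
\gamma(\alpha-t\one)\le\bar\gamma(\alpha)+\Gamma_k+\frac{\Gamma_k+t}{\nu}.
\]
\end{prop}

Suppose that $\Gamma_k+2r<\nu$. By~\eqref{EQ:tight}, on the event~\eqref{EQ:unif} the decision $\tilde h$ is feasible and
\begin{equation}\label{EQ:upper}
R_0(\tilde h)-\gamma(\alpha)\le\Gamma_k+\frac{\Gamma_k+2r}{\nu}+3r .
\end{equation}
The terms in $\Gamma_k$ do not decrease with the sample size. We show next that no procedure can remove them.

\subsection{Lower bound and characterization}

The next proposition carries the main argument.

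\begin{prop}\label{PROP:pair}
Let $k\ge1$ and $0<\eps<\Gamma_k/(2k)$, and let $N\ge4/\eps$ be an integer. There are two programs $\Pi_-$ and $\Pi_+$ with $k$ constraints and slack $\eps/2$ such that the following hold.
\begin{itemize}
\item[(i)] They have the same levels $\alpha$, with $\alpha_1\in[0,1]$, and the same $P_i$ for $i\ne1$.
\item[(ii)] In $\Pi_\pm$ we have $P_1=(1-\theta_\pm)Q_0+\theta_\pm Q_1$, where $Q_0,Q_1\in\cP$, $\theta_\pm\in[\eps/4,1-\eps/4]$ and $|\theta_+-\theta_-|\le3/N$.
\item[(iii)] Let $\gamma_-$ be the value function of $\Pi_-$. Every $h\in\cH$ with $R_0(h)\le\gamma_-(\alpha)+\eps/2$ violates some constraint of $\Pi_+$ by at least $\eps/N$.
\end{itemize}
\end{prop}

As $N$ grows, the two programs become indistinguishable, while the slack and the loss in the objective stay fixed.

\begin{theorem}\label{TH:lower}
Let $k\ge1$, $0<\eps<\Gamma_k/(2k)$ and $n\ge1/\eps$. For every procedure $\hat h$ there is a program with $k$ constraints and slack $\eps/2$ for which, with probability at least $1/4$,
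\[
\max_{1\le i\le k}\{R_i(\hat h)-\alpha_i\}>\frac{\eps^{3/2}}{13\sqrt n}
\qquad\text{or}\qquad R_0(\hat h)-\gamma(\alpha)>\frac\eps2 .
\]
This remains true if the procedure is given all the distributions except $P_1$.
\end{theorem}

Thus a tolerance of order $n^{-1/2}$, as in the early work on NP classification, is necessary for every problem with a positive defect. Combining the two bounds gives our main theorem. Recall that a program has \emph{no duality gap} if
\begin{equation}\label{EQ:dual}
\gamma(\alpha)=\sup_{u\in[0,\infty)^k}\ \inf_{h\in\cH}\Big\{R_0(h)+\sum_{i=1}^ku_i\big(R_i(h)-\alpha_i\big)\Big\}.
\end{equation}

\begin{theorem}\label{TH:char}
For every problem and every $k\ge1$, the following are equivalent.
\begin{itemize}
\item[(i)] The problem is exactly $k$-solvable.
\item[(ii)] It is $k$-solvable with tolerance and $\Gamma_k=0$.
\item[(iii)] It is $k$-solvable with tolerance, and no program with $k$ constraints and positive slack has a duality gap.
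\end{itemize}
\end{theorem}

In particular, suppose that~\eqref{EQ:unif} holds with high probability for $r$ of order $n^{-1/2}$. Then there are only two cases. Either the tightened program is exact with excess risk $O(1/(\nu\sqrt n))$ for all $\nu\le1$, or for some slack no exact procedure is uniformly consistent at any rate.

\subsection{Convexified NP classification}

We return to~\eqref{EQ:NP}. Say that $(\varphi,\Lambda)$ \emph{admits exact NP classification at level $\alpha$} if, for every choice of base classifiers, the requirement of Definition~\ref{DEF:solv} with $\tau=0$ can be met over all pairs $(P^-,P^+)$ at this level. Theorem~4.2 of \citet{RT} gives this property when $\varphi$ is a Lipschitz convex surrogate and $\Lambda$ is the simplex.

A \emph{face} of a convex set $C$ is a convex subset $F$ such that every segment in $C$ whose midpoint lies in $F$ is contained in $F$. An \emph{edge} is a face of dimension one.

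\begin{theorem}\label{TH:NP}
Let $\varphi:[-1,1]\to\R$ be nondecreasing and continuous at $\pm1$, and let $\varphi(-1)<\alpha<\varphi(1)$. Then $(\varphi,\Lambda)$ admits exact NP classification at level $\alpha$ if and only if one of the following holds:
\begin{itemize}
\item[(a)] $\Lambda$ is a single point;
\item[(b)] $\varphi$ is convex and $\Lambda$ is convex;
\item[(c)] $\varphi$ is affine and $\Lambda$ contains every edge of its convex hull.
\end{itemize}
If none holds, there are base classifiers and a constant $c>0$ with the following property. For all large $n$, every procedure fails with probability at least $1/4$ to return a $(c/\sqrt n,c)$-solution, for some pair $(P^-,P^+)$ with slack $c$.
\end{theorem}

In cases (b) and (c), if $\varphi$ is Lipschitz, the tightened program has excess type~II error of order $\nu^{-1}\sqrt{\log(2M/\delta)/n}$.

The theorem shows that continuity of the surrogate is not enough. Smooth sigmoid losses fail just as the indicator does. With the logit or exponential loss, every nonconvex restriction on the weights fails. The hinge loss is affine on $[-1,1]$ and so falls under (c). With it, one may restrict the vote to at most $s$ base classifiers if and only if $s\ge2$.

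\subsection{General classes of classifiers}

Following \citet{Fan}, call a problem \emph{convexlike} if for every mixture $\pi$ there is an $h\in\cH$ such that
\[
\ell(h,z)\le\ell(\pi,z)\qquad\text{for all }z\in\cZ .
\]
This condition does not involve any distribution. The next theorem does not assume a uniform law of large numbers.

\begin{theorem}\label{TH:Fan}
Let $\cP$ be the set of all distributions on $\cZ$.
\begin{itemize}
\item[(i)] Assume that $\cH$ is compact and that each $\ell(\cdot,z)$ is lower semicontinuous. The problem is exactly $k$-solvable for all $k$ if and only if it is learnable and convexlike.
\item[(ii)] Let $\cH\subset[-1,1]^\cX$ be a class of measurable functions that is closed in the product topology. Let $\cZ=\cX\times\{-1,1\}$ and $\ell(h,(x,y))=\varphi(-yh(x))$, where $\varphi$ is continuous, increasing and strictly convex. The problem is exactly $1$-solvable if and only if it is learnable and convexlike.
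\end{itemize}
\end{theorem}

For the logit and exponential losses, one exact constraint is therefore as restrictive as any number of them.

\section{Chance constrained optimization}\label{SEC:CCP}

We first consider linear stochastic constraints over an arbitrary nonempty compact set $K\subset\R^M$:
\begin{equation}\label{EQ:lin}
\min_{\lambda\in K}\ \E\langle\lambda,\xi_0\rangle\quad\text{s.t.}\quad\E\langle\lambda,\xi_i\rangle\le\alpha_i,\quad 1\le i\le k,
\end{equation}
where the $\xi_i$ have arbitrary distributions on $[-1,1]^M$. Here the answer depends on the number of constraints.

\begin{theorem}\label{TH:skel}
Problem~\eqref{EQ:lin} is exactly $k$-solvable if and only if $K$ contains every face of $\conv K$ of dimension at most $k$. The same holds if the objective is known.
\end{theorem}

That this face condition makes the convex relaxation tight goes back to \citet{Dubins}. For $k=1$, a related condition appears in work on the two-piece property \citep{Banchoff}. Theorem~\ref{TH:skel} identifies it as the condition for statistical solvability. We give three examples.
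\begin{itemize}
\item A finite set with at least two points, as in integer programming, fails already for $k=1$.
\item For $s<M$, the vectors of the simplex with at most $s$ nonzero coordinates allow $s-1$ exact constraints but not $s$. So the hierarchy in $k$ is strict.
\item In principal component analysis, $K=\{uu^\top:u\in\R^d,\ |u|=1\}$ with $d\ge2$. The faces of $\conv K$ have dimensions $j(j+1)/2-1$, where $j$ is the largest rank in the face \citep[see][]{Pataki}. So one exact constraint is possible and two are not.
\end{itemize}

Now let $\varphi$ be nonconstant, nondecreasing and continuous at $\pm1$, and let $\Lambda$ be as in Section~\ref{sub:NP}. For a known $w\in[0,1]^M$, consider
\begin{equation}\label{EQ:CCP}
\min_{\lambda\in\Lambda}\ \langle w,\lambda\rangle\quad\text{s.t.}\quad\E\,\varphi(\langle\lambda,\xi_i\rangle)\le\alpha_i,\quad 1\le i\le k .
\end{equation}
If $\varphi$ is an indicator, this is a chance constrained program. If $\varphi$ is a convex majorant of the indicator, it is a conservative approximation in the sense of \citet{NS}, of the form studied in Section~5 of \citet{RT}.

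\begin{cor}\label{COR:CCP}
The programs~\eqref{EQ:CCP} are exactly solvable for every $w$ if and only if $\Lambda$ is a point, or $\varphi$ and $\Lambda$ are both convex, or $\varphi$ is affine and $\Lambda$ contains every face of $\conv\Lambda$ of dimension at most $k$.
\end{cor}

Convex approximations of chance constraints were introduced for computational reasons. The corollary shows that, within the family~\eqref{EQ:CCP}, exactness requires them even with unlimited computation.

Our results have two limits. First, they concern procedures that return a member of the class with which they compete. If one may leave the class, then randomizing between a solution with tolerance and a strictly feasible decision removes the violation. Second, Theorem~\ref{TH:char} takes the objective and the constraints from the same model. For NP classification this is the case when the base classifiers are arbitrary, but one particular class can be easier. For instance, if $\varphi$ is convex and the class is stable under $h\mapsto(1-t)h-t$ for $t\in[0,1]$, then mixing with the constant classifier $-1$ is all that is needed.

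\section{Appendix}

\subsection{Proof of Theorem~\ref{TH:VC}}

Put $N=d+1$. A \emph{configuration} is a list of measurable sets of positive $\mu$-measure,
\[
C_0\subset\cX\setminus(A^*\cup B),\qquad C_1,\dots,C_N\subset A^*\setminus B,
\]
which need not be disjoint. It \emph{realizes} $I\subset\{1,\dots,N\}$ if some $A\in\cH$ contains $C_j$ for all $j\in I$ and is disjoint from $C_j$ for all $j\in\{0,\dots,N\}\setminus I$. A realized set stays realized when the $C_j$ are shrunk. Fix a configuration that realizes as many sets as possible.

The set $\{1,\dots,N\}$ is realized by $A^*$. Not all of its subsets are realized, since otherwise one point from each of $C_1,\dots,C_N$ would give $N$ shattered points. Hence there are a realized set $I$ and an $i\in I$ such that $I\setminus\{i\}$ is not realized. Let $J=\{0,\dots,N\}\setminus I$, so that $1\le|J|\le N$. Let $\mu_j$ be $\mu$ conditioned on $C_j$. No $A\in\cH$ satisfies
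\begin{equation}\label{EQ:stuck}
\mu_j(A)>0\ \text{ for all }j\in I\setminus\{i\}\qquad\text{and}\qquad\mu_j(A)<1\ \text{ for all }j\in J\cup\{i\}.
\end{equation}
Indeed, we could otherwise replace $C_j$ by $C_j\cap A$ in the first group and by $C_j\setminus A$ in the second. The new configuration would also realize $I\setminus\{i\}$, contradicting maximality.

For $a\in[\alpha,2/3]$ define
\[
P^+=\frac12\mu_i+\frac1{2|I|}\sum_{j\in I}\mu_j,\qquad P^-_a=a\mu_i+\frac{1-a}{|J|}\sum_{j\in J}\mu_j,
\]
and let $P^-=P^-_\alpha$. The set $B$ is disjoint from all the $C_j$, and a set that realizes $I$ has errors $\alpha$ and $0$. This proves (i).

Let $A\in\cH$ satisfy $1-P^+(A)\le1/(4N)$. Then $\mu_j(A)\ge1/2$ for all $j\in I$, and $\mu_i(A)\ge1-1/(2N)$. Since~\eqref{EQ:stuck} fails, either $\mu_i(A)=1$ or $\mu_j(A)=1$ for some $j\in J$. In the first case $P^-_a(A)\ge a$. In the second case,
\[
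P^-_a(A)\ge a\Big(1-\frac1{2N}\Big)+\frac{1-a}N\ge a .
\]
So for $a>\alpha$, a procedure as in (ii) has $1-P^+(\hat A)>1/(4N)$ with probability at least $1-\delta$ under $(P^-_a,P^+)$. The law of the data under this pair is within $n(a-\alpha)$ in total variation of its law under $(P^-,P^+)$. Letting $a\downarrow\alpha$ proves (ii).

Finally, let $A$ be a union of at most $m$ intervals with $P^-(A)\le\alpha$, where $P^-$ has no atoms. Partition $\R$ into $m$ intervals that each carry a fraction $1/m$ of $P^-(A)$, and remove from $A$ the one with least $P^+$-mass. At most $m+1$ components remain. If there are $m+1$, remove the one with least $P^+$-mass. The result is in $\cH$, has type~I error at most $\alpha-\alpha/m$, and has lost $P^+$-mass at most $2/m$. Hence $\gamma(\alpha-\alpha/m)\le\gamma(\alpha)+2/m$. The last claim follows from~\eqref{EQ:tight} and the uniform law of large numbers for VC classes. \qed

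\subsection{Proof of Proposition~\ref{PROP:upper}}

Take $s>0$ so small that $p=(\Gamma_k+t+s)/\nu\le1$. Let $\pi^*$ be a feasible mixture with $R_0(\pi^*)\le\bar\gamma(\alpha)+s$, and let $h^\circ$ be a decision with slack $\nu$. The mixture $\pi=(1-p)\pi^*+p\,\delta_{h^\circ}$ satisfies
\[
R_i(\pi)\le\alpha_i-\Gamma_k-t-s\quad(i\ge1),\qquad R_0(\pi)\le\bar\gamma(\alpha)+s+p .
\]
By the definition of $\Gamma_k$, some $h$ has $R_i(h)\le R_i(\pi)+\Gamma_k+s$ for $0\le i\le k$. This $h$ is feasible at levels $\alpha-t\one$. Let $s\downarrow0$. \qed

\subsection{Proof of Proposition~\ref{PROP:pair}}

\emph{Step 1: two risks that cannot be merged.} For a mixture $\pi$ and $Q_0,\dots,Q_j\in\cP$, put
\[
V(Q_0,\dots,Q_j)=\inf_{h\in\cH}\max_{0\le i\le j}\{R_{Q_i}(h)-R_{Q_i}(\pi)\}.
\]
Since $\Gamma_k>2k\eps$, we can fix $\pi$ so that some list of $k+1$ distributions has $V>2k\eps$. Let $j\le k$ be the least integer such that some list $Q_0,\dots,Q_j$ has $V>2j\eps$, and fix such a list. A single distribution has $V\le0$, so $j\ge1$.

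Choose $v$ with $2j\eps<v<V(Q_0,\dots,Q_j)$. Write $L_i=R_{Q_i}$ and $c_i=L_i(\pi)+v$. After exchanging $Q_0$ and $Q_1$ if necessary, we have $0\le c_1-c_0\le1$. For $\theta\in[0,1]$, let $Q_\theta=(1-\theta)Q_0+\theta Q_1\in\cP$, and define $L_\theta$ and $c_\theta$ in the same way. By the choice of $v$,
\begin{equation}\label{EQ:A}
\text{every $h\in\cH$ satisfies $L_i(h)>c_i$ for some $i\in\{0,\dots,j\}$.}
\end{equation}
By the minimality of $j$, we have $V(Q_\theta,Q_2,\dots,Q_j)\le2(j-1)\eps<v-2\eps$. So for every $\theta\in[0,1]$ there is an $h_\theta$ with
\begin{equation}\label{EQ:B}
L_\theta(h_\theta)<c_\theta-2\eps,\qquad L_i(h_\theta)<c_i-2\eps\quad(2\le i\le j).
\end{equation}

\emph{Step 2: a critical mixture.} Put $\eta=1/N\le\eps/4$. For $l=0,\dots,N$, define
\[
\cG_l=\{h: L_0(h)\le c_0,\ L_i(h)\le c_i-\eps+l\eps\eta\ \text{ for }2\le i\le j\},\qquad G_l(\theta)=\inf_{h\in\cG_l}L_\theta(h).
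\]
The sets $\cG_l$ increase with $l$ and contain $h_0$. By~\eqref{EQ:A}, $L_1>c_1$ on each of them. Therefore
\[
G_l(0)-c_0<-2\eps\qquad\text{and}\qquad G_l(1)-c_1\ge0 .
\]
The function $\theta\mapsto G_l(\theta)-c_\theta$ is concave and $2$-Lipschitz. It thus takes the value $-\eps$ at a unique point $\theta_l$, which lies in $[\eps/2,1-\eps/2]$. It is below $-\eps$ to the left of $\theta_l$ and above $-\eps$ to the right. Since $G_{l+1}\le G_l$, we have $\theta_{l+1}\ge\theta_l$.

Moreover, $G_l(1)-G_l(\theta_l)\ge c_1-c_{\theta_l}+\eps\ge\eps$. So the chord of $G_l$ over $[\theta_l,1]$ has slope at least $\eps$, and concavity gives
\begin{equation}\label{EQ:slope}
G_l(\theta_l-\eta)\le G_l(\theta_l)-\eps\eta,\qquad G_l(\theta_l+\eta)\ge G_l(\theta_l)+\eps\eta .
\end{equation}

\emph{Step 3: the two programs.} By the pigeonhole principle, there is an $l<N$ with $\theta_{l+1}-\theta_l\le\eta$. Put
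\[
\theta_-=\theta_l-\eta,\qquad\theta_+=\theta_{l+1}+\eta,\qquad\alpha_1=G_l(\theta_l)=c_{\theta_l}-\eps,
\]
and $\alpha_i=c_i-\eps+l\eps\eta$ for $2\le i\le j$. The program $\Pi_\pm$ minimizes $L_0$ subject to $L_{\theta_\pm}\le\alpha_1$ and $L_i\le\alpha_i$ for $2\le i\le j$. If $j<k$, we add $k-j$ copies of the vacuous constraint $L_0\le2$. Properties (i) and (ii) are clear.

Since $\theta_\pm\le\theta_l+2\eta$, inequality~\eqref{EQ:B} gives
\[
L_{\theta_\pm}(h_{\theta_\pm})<c_{\theta_l}+2\eta-2\eps\le\alpha_1-\eps/2,\qquad L_i(h_{\theta_\pm})<\alpha_i-\eps\quad(2\le i\le j).
\]
So both programs have slack $\eps/2$.

\emph{Step 4: proof of (iii).} By~\eqref{EQ:slope}, $G_l(\theta_-)<\alpha_1$, so some $g\in\cG_l$ is feasible for $\Pi_-$. It satisfies $L_{\theta_-}(g)-c_{\theta_-}\le\eta-\eps\le-3\eps/4$. The left side is a convex combination of $L_0(g)-c_0$ and of $L_1(g)-c_1$, which is positive. Hence
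\[
\gamma_-(\alpha)\le L_0(g)\le c_0-3\eps/4 .
\]
Now let $L_0(h)\le\gamma_-(\alpha)+\eps/2$, so that $L_0(h)\le c_0$. If $h$ violates none of the constraints $2,\dots,j$ by $\eps\eta$ or more, then $h\in\cG_{l+1}$. In that case~\eqref{EQ:slope} gives
\[
L_{\theta_+}(h)\ge G_{l+1}(\theta_{l+1}+\eta)\ge c_{\theta_{l+1}}-\eps+\eps\eta\ge\alpha_1+\eps\eta ,
\]
so $h$ violates the first constraint of $\Pi_+$ by at least $\eps\eta$. \qed

\subsection{Proof of Theorem~\ref{TH:lower}}

Note that $\eps<1/2$. Let $N=\lceil12\sqrt{n/\eps}\rceil$, so that $4/\eps\le N<13\sqrt{n/\eps}$, and take the programs of Proposition~\ref{PROP:pair}. Since $\tau=\eps^{3/2}/(13\sqrt n)$ is less than $\eps/N$, no decision is a $(\tau,\eps/2)$-solution of both.

An observation from $Q_\theta$ can be generated from a Bernoulli variable with parameter $\theta$. The Kullback-Leibler divergence between $Q_{\theta_+}$ and $Q_{\theta_-}$ is therefore at most the $\chi^2$ divergence of the two Bernoulli laws, which is
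\[
\frac{(\theta_+-\theta_-)^2}{\theta_-(1-\theta_-)}\le\frac{9/N^2}{\eps/8}\le\frac1{2n}.
\]
Everything else is common to the two programs. By Pinsker's inequality, the two laws of the data are within $1/2$ in total variation. The two probabilities of success thus sum to at most $3/2$, and one of them is at most $3/4$. \qed

\subsection{Proof of Theorem~\ref{TH:char}}

(i)$\Rightarrow$(ii). An exact procedure also works with tolerance. If $\Gamma_k>0$, Theorem~\ref{TH:lower} contradicts (i) for $\delta<1/4$. The condition $n\ge1/\eps$ is harmless, because a procedure may ignore observations.

(ii)$\Rightarrow$(i). Given $\nu,\eps\in(0,1]$, put $t=\nu\eps/2$. At levels $\alpha-t\one$ the program has slack $\nu/2$, so a $(t,\eps/2)$-solution of it can be found. This decision is feasible at levels $\alpha$. By Proposition~\ref{PROP:upper}, its risk is at most $\gamma(\alpha)+t/\nu+\eps/2=\gamma(\alpha)+\eps$.

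(ii)$\Rightarrow$(iii). The program over mixtures is convex and satisfies Slater's condition. By Lagrangian duality, $\bar\gamma(\alpha)$ equals the right side of~\eqref{EQ:dual}. Proposition~\ref{PROP:upper} with $t=0$ gives $\gamma(\alpha)=\bar\gamma(\alpha)$.

(iii)$\Rightarrow$(ii). Suppose that $\Gamma_k>0$, and apply Proposition~\ref{PROP:pair} with $N>24/\eps^2$. The right side of~\eqref{EQ:dual} is convex in $\alpha$. Hence $t\mapsto\gamma_-(\alpha-t\one)$ is convex on $[0,\eps/4]$, with values in $[0,1]$, and
\[
\gamma_-(\alpha-3\one/N)-\gamma_-(\alpha)\le\frac{12}{\eps N}<\frac\eps2 .
\]
But a decision that is feasible for $\Pi_-$ at levels $\alpha-3\one/N$ is feasible for $\Pi_+$. This contradicts part (iii) of Proposition~\ref{PROP:pair}. \qed

\subsection{Three lemmas on the cone of risks}

Let $\cC$ be the closure, for uniform convergence on $\cH$, of the set of functions $aR_P+b$ with $a\ge0$, $b\in\R$ and $P\in\cP$. Since $\cP$ is convex, $\cC$ is a convex cone.

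\begin{lem}\label{LEM:cone}
Assume that $\Gamma_k=0$ and that $\cH$ is compact. For all continuous $f_0,\dots,f_k\in\cC$ and every mixture $\pi$, there is an $h\in\cH$ with $f_i(h)\le f_i(\pi)$ for all $i$.
\end{lem}

\begin{proof}
Consider the property that for every $s>0$ some $h$ has $f_i(h)\le f_i(\pi)+s$ for all $i$. It holds when the $f_i$ are risks. It is preserved by multiplying each $f_i$ by a nonnegative number, by adding constants, and by uniform limits. Compactness and continuity allow $s=0$.
\end{proof}

\begin{lem}\label{LEM:skel}
Let $\cH=K$ be a compact subset of $\R^M$, and assume that $\cC$ is the set of affine functions on $K$. Then $\Gamma_k=0$ if and only if $K$ contains every face of $\conv K$ of dimension at most $k$.
\end{lem}

\begin{proof}
For $x\in\conv K$ and affine $f_1,\dots,f_k$, consider the compact convex set
\[
D=\{y\in\conv K: f_i(y)\le f_i(x)\text{ for }1\le i\le k\}.
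\]

Assume the face condition. Let $x$ be the barycenter of a mixture and let $f_0,\dots,f_k$ be risks. The minimum of $f_0$ on $D$ is attained at an extreme point $y$ of $D$. Let $F$ be the face of $\conv K$ that has $y$ in its relative interior. If $\dim F>k$, then $f_1,\dots,f_k$ are constant along some direction parallel to $F$, so $y$ is not extreme in $D$. Hence $\dim F\le k$ and $y\in K$. As $f_i(y)\le f_i(x)$ for $0\le i\le k$, we get $\Gamma_k=0$.

Conversely, assume that $\Gamma_k=0$ and let $x$ lie in a face $F$ of dimension at most $k$. Choose linear $f_1,\dots,f_k$ that are jointly injective on $F$. If $x$ is the midpoint of $y,y'\in D$, then $y,y'\in F$ and $f_i(y)=f_i(y')=f_i(x)$ for all $i$, so $y=y'=x$. Thus $x$ is extreme in $D$. By Lemma~\ref{LEM:cone}, for every linear $f_0$ and every $y\in D$ there is a point of $K\cap D$ at which $f_0$ is at most $f_0(y)$. By separation, $D=\conv(K\cap D)$. The extreme point $x$ therefore belongs to $K$.
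\end{proof}

The last lemma concerns the \emph{voting problem}: $\cH=\Lambda$, $\cZ=[-1,1]^M$, $\ell(\lambda,z)=\varphi(\langle\lambda,z\rangle)$, and $\cP$ is the set of all distributions. Here $\varphi$ is nondecreasing, continuous at $\pm1$, and normalized so that $\varphi(-1)=0$ and $\varphi(1)=1$. The points $z=-\one$ and $z=\one$ have constant losses $0$ and $1$.

\begin{lem}\label{LEM:vote}
In the voting problem, $\cC$ contains all affine functions. If $\varphi$ is not affine and neither (a) nor (b) of Theorem~\ref{TH:NP} holds, then $\cC$ contains a continuous function $q$ with exactly two minimizers on $\Lambda$.
\end{lem}

\begin{proof}
Let $U$ have a smooth density $\rho$ with compact support in $(-1,1)$. The function $\psi(t)=\E\varphi(U+t)$ is smooth near $0$, with $\psi'(0)=-\int\varphi\rho'$ and $\psi''(0)=\int\varphi\rho''$. Fix $v\in\R^M$. For small $t$, the vector $U\one\pm tv$ lies in $\cZ$. Since $\langle\lambda,\one\rangle=1$, its law has risk $\psi(\pm t\langle\lambda,v\rangle)$. As $t\downarrow0$, uniformly on $\Lambda$,
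\begin{align*}
t^{-1}\{\psi(t\langle\lambda,v\rangle)-\psi(0)\}&\to\psi'(0)\langle\lambda,v\rangle,\\
t^{-2}\{\psi(t\langle\lambda,v\rangle)+\psi(-t\langle\lambda,v\rangle)-2\psi(0)\}&\to\psi''(0)\langle\lambda,v\rangle^2 .
\end{align*}
Both limits belong to $\cC$. Since $\varphi$ is nondecreasing and not constant on $(-1,1)$, some $\rho$ gives $\psi'(0)>0$. This proves the first claim.

If $\int\varphi\rho''\ge0$ for all $\rho$, then $\varphi$ agrees almost everywhere on $(-1,1)$ with a convex function. By monotonicity and continuity at $\pm1$, $\varphi$ is then convex on $[-1,1]$. Likewise, $\varphi$ is affine if all these integrals vanish.

Suppose that $\varphi$ is not convex and that $\Lambda$ is not a point. Then some $\rho$ gives $\psi''(0)<0$, so $\cC$ contains $-g^2$ for every affine $g$. Let $a,b\in\Lambda$ realize the diameter of $\Lambda$, and put $q(\lambda)=-\langle\lambda-\frac{a+b}2,b-a\rangle^2$. On $\Lambda$ we have $\langle\lambda-a,b-a\rangle\le|b-a|^2$ with equality only at $b$, and the same holds with $a$ and $b$ exchanged. So the minimizers of $q$ are $a$ and $b$.

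Suppose that $\varphi$ is convex and not affine, and that $\Lambda$ is not convex. Then $\cC$ contains $g^2$ for every affine $g$. By the theorem of Bunt and \citet{Motzkin}, a nonempty closed subset of $\R^M$ is convex if every point of $\R^M$ has a unique nearest point in it. Hence some $y\in\R^M$ has two distinct nearest points $a,b\in\Lambda$. Let $S$ be the line through them, and put
\[
q(\lambda)=|\lambda-y|^2+\operatorname{dist}(\lambda,S)^2 .
\]
This is a sum of squares of affine functions, so $q\in\cC$. Its minimizers on $\Lambda$ are the nearest points to $y$ that lie on $S$. A line meets a sphere at most twice, so these are $a$ and $b$.
\end{proof}

\subsection{Proof of Theorem~\ref{TH:NP}}

Normalize $\varphi$ as above, so that $\alpha\in(0,1)$. We first show that, in the voting problem, $\Gamma_1=0$ if and only if (a), (b) or (c) holds. Conditions (a) and (b) clearly imply $\Gamma_1=0$. For affine $\varphi$, the claim follows from Lemma~\ref{LEM:skel}.

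In the remaining cases, Lemma~\ref{LEM:vote} gives $q\in\cC$ with exactly two minimizers $a,b$. Put
\begin{equation}\label{EQ:g}
g(\lambda)=\Big\langle\lambda-\frac{a+b}2,\,b-a\Big\rangle ,
\end{equation}
so that $g(a)=-g(b)<0$. If $\Gamma_1=0$, apply Lemma~\ref{LEM:cone} to $q+g$, $q-g$ and the uniform mixture on $\{a,b\}$. It gives $\lambda\in\Lambda$ with $q(\lambda)+|g(\lambda)|\le\min_\Lambda q$. Then $\lambda\in\{a,b\}$ and $g(\lambda)=0$, which is impossible. Hence $\Gamma_1>0$.

\emph{Sufficiency.} Case (a) is trivial. For any base classifiers, \eqref{EQ:NP} is a program of the voting problem: take $z=(h_j(X))_j$ under $P^-$ and $z=-(h_j(X))_j$ under $P^+$. If $\varphi$ is $L$-Lipschitz, Lemma~6.1 of \citet{RT} states that, for each sample, the empirical risk is within
\[
r=4\sqrt2\,L\sqrt{\log(2M/\delta)/n}
\]
of the true risk on the whole simplex, with probability at least $1-\delta$. In cases (b) and (c), $\varphi$ is continuous and hence a uniform limit of Lipschitz functions. So~\eqref{EQ:unif} holds with probability at least $1-2\delta$ for some $r=r_n\to0$ that does not depend on the distributions. Now apply~\eqref{EQ:upper} with $\Gamma_1=0$.

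\emph{Necessity.} Take $\cX=[-1,1]^M$ and $h_j(x)=x_j$. Every program $(P_0,P_1)$ of the voting problem is then an NP problem, with $P^-=P_1$ and with $P^+$ the image of $P_0$ under $z\mapsto-z$. If $\Gamma_1>0$, the proof of Theorem~\ref{TH:lower} gives two hard programs at some level $\alpha_1\in[0,1]$. It remains to move this level to $\alpha$.

Put $s=\min(\alpha,1-\alpha)$ and $p=(\alpha-s\alpha_1)/(1-s)\in[0,1]$. In both programs, replace $P_1$ by
\[
sP_1+(1-s)\{p\,\delta_{\one}+(1-p)\,\delta_{-\one}\}.
\]
The new risk of the constraint is $\alpha+s(R_1-\alpha_1)$. At level $\alpha$, the slack and the violations are thus multiplied by $s$. The values are unchanged, and the divergence between the two programs does not increase. This proves the last statement of the theorem, and with it necessity. \qed

\subsection{Proof of Theorem~\ref{TH:Fan}}

(i) Suppose that the problem is exactly $k$-solvable for all $k$. It is then learnable, and $\Gamma_k=0$ for all $k$ by Theorem~\ref{TH:char}. Fix a mixture $\pi$, and take point masses in the definition of $\Gamma_k$. We find that the closed sets
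\begin{equation}\label{EQ:fip}
\{h\in\cH:\ell(h,z)\le\ell(\pi,z)+s\},\qquad z\in\cZ,\ s>0,
\end{equation}
have the finite intersection property. By compactness they have a common point, so the problem is convexlike.

Conversely, a convexlike problem has $\Gamma_k=0$, so it suffices to solve it with tolerance. We use a standard reduction to a zero-sum game \citep[compare][]{CJS}. Fix $r>0$ and a finite $r$-net $W$, for the $\ell_1$ norm, of the simplex of $\R^{k+1}$. For each $w\in W$, simulate a sample from $\sum_iw_iP_i$ and learn a decision $h_w$ with excess risk at most $r$ for this distribution. On fresh observations, estimate all the $R_i(h_w)$ to within $r$. For large $n$, all of this succeeds with probability at least $1-\delta$.

Let $h^*$ be feasible. For every $w'$ in the simplex, some $w\in W$ satisfies $\sum_iw'_i\{R_i(h_w)-R_i(h^*)\}\le2r$. By von Neumann's minimax theorem, some mixture $\pi$ of the $h_w$ has $R_i(\pi)\le R_i(h^*)+2r$ for $0\le i\le k$. Let $\hat\pi$ minimize the estimated objective over mixtures of the $h_w$, subject to the estimated constraints at levels $\alpha_i+3r$. Then $R_i(\hat\pi)\le\alpha_i+4r$ for $i\ge1$, and $R_0(\hat\pi)\le R_0(h^*)+4r$. A decision whose loss is everywhere at most that of $\hat\pi$ is a $(4r,4r)$-solution.

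(ii) The assumptions of (i) hold. It thus suffices to show that $\Gamma_1=0$ implies the finite intersection property of the sets~\eqref{EQ:fip}. Fix a finite nonempty $S\subset\cX$. Let $u(h)=(\ell(h,z))_{z\in S\times\{-1,1\}}$, and let $K$ be the compact set $u(\cH)$.

We claim that for every $w$ with positive coordinates, $\langle w,\cdot\rangle$ has a unique minimizer on $K$. Let $m$ be the minimum and let $F=\{h:\langle w,u(h)\rangle=m\}$. If the claim fails, there is an $x\in S$ such that the least value $a$ and the greatest value $b$ of $h(x)$ over $h\in F$ satisfy $a<b$. Let $\pi$ be uniform on two members of $F$ that attain these values. Define
\begin{align*}
q(t)&=-\{\varphi(-a)-\varphi(-b)\}\varphi(t)-\{\varphi(b)-\varphi(a)\}\varphi(-t),\\
g(t)&=\varphi(t)-\{\varphi(a)+\varphi(b)\}/2 .
\end{align*}
The function $q$ is strictly concave and $q(a)=q(b)$. For large $T$, the two functions $h\mapsto T\langle w,u(h)\rangle+q(h(x))\pm g(h(x))$ are, up to constants, nonnegative combinations of the coordinates of $u(h)$. So they lie in $\cC$, and Lemma~\ref{LEM:cone} gives $h_T$ with
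\[
T\{\langle w,u(h_T)\rangle-m\}+q(h_T(x))+|g(h_T(x))|\le q(a).
\]
Any cluster point $h$ as $T\to\infty$ lies in $F$. Its value $t=h(x)\in[a,b]$ satisfies $q(t)+|g(t)|\le q(a)$. This is impossible, because $q>q(a)$ on $(a,b)$ and $g$ does not vanish at $a$ or $b$. The claim follows.

Now let $\pi$ be any mixture and $\bar u=u(\pi)\in\conv K$. Let $u^T$ minimize $\sum_z\exp\{T(u_z-\bar u_z)\}$ over $u\in\conv K$. The gradient $w$ of this function at $u^T$ has positive coordinates, and $u^T$ minimizes $\langle w,\cdot\rangle$ over $\conv K$. By the claim, $u^T\in K$. Comparing with $u=\bar u$ gives $u^T_z\le\bar u_z+\log(2|S|)/T$ for all $z$. Since $T$ and $S$ are arbitrary, the finite intersection property holds. \qed

\subsection{Proofs of Theorem~\ref{TH:skel} and Corollary~\ref{COR:CCP}}

In~\eqref{EQ:lin}, the empirical risks converge uniformly and $\cC$ is the set of affine functions. Theorem~\ref{TH:skel} follows from Theorem~\ref{TH:char} and Lemma~\ref{LEM:skel}. The statement for a known objective follows from the last sentence of Theorem~\ref{TH:lower}.

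We turn to the corollary, with $\varphi$ normalized as in the voting problem. If $\Lambda$ is a point there is nothing to prove. In the other two listed cases, $\Gamma_k=0$ and the risks are continuous. By Lemmas~\ref{LEM:cone} and~\ref{LEM:vote}, any mixture is matched by a point of $\Lambda$ on the linear objective and on the $k$ constraints. This is all that the proof of Proposition~\ref{PROP:upper} uses, so the tightened program is exact as in the proof of Theorem~\ref{TH:NP}.

If $\varphi$ is affine and the face condition fails, apply Lemma~\ref{LEM:skel} and Theorem~\ref{TH:lower}. The objective in Proposition~\ref{PROP:pair} does not depend on $N$, and here it has the form $\langle w,\lambda\rangle$ with $w\in[0,1]^M$.

In the remaining cases, take $q,a,b$ from Lemma~\ref{LEM:vote} and $g$ from~\eqref{EQ:g}. Let
\[
\Lambda_1=\{\lambda\in\Lambda:g(\lambda)\ge0\},\qquad\Lambda_2=\{\lambda\in\Lambda:0\le g(\lambda)\le g(b)/2\}.
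\]
The compact set $\Lambda_2$ contains no minimizer of $q$. So for small $t>0$, the function $f=q+tg\in\cC$ satisfies
\[
f(a)<\inf_{\Lambda_1}f<\inf_{\Lambda_2}f ,
\]
with $\inf\emptyset=\infty$. Strict inequalities persist under uniform approximation, so some risk $R_P$ satisfies them too. After mixing $P$ with $\delta_{-\one}$, we may assume that $R_P\le1/2$. Then $\alpha_1=\inf_{\Lambda_1}R_P$ lies in $(0,1)$.

Consider the objective $-g$, which has the required form after a positive rescaling and a shift. Take one constraint at level $\alpha_1$, with distribution $(1-\eta)P+\eta\delta_{\pm\one}$, and make the others vacuous. For small $\eta>0$, the point $a$ gives both programs slack $\{\alpha_1-R_P(a)\}/2$. With the plus sign, every feasible point has $g<0$. With the minus sign, some point of $\Lambda_1\setminus\Lambda_2$ is feasible, and it has $g>g(b)/2$. So no point is a $(0,g(b)/2)$-solution of both programs. The two laws of the data are within $n\eta$ in total variation, and $\eta$ can be arbitrarily small. Hence no exact procedure exists. \qed

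\end{document}
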